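\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\bx}{\boxtimes}
\newcommand{\Proof}{\noindent\textit{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Lower Bounds on Lifted and Linear Stability Certificates for Max-Product Systems with Markovian Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean norm exponential stability of a Max-Product system with Markovian jumps can be certified by the $k$-step Lyapunov test of Kordonis, Maragos and Papavassilopoulos. We ask how much smaller a certificate can be, for systems with two modes selected by independent fair coin tosses. In dimension $n$ and with mean growth rate at most $2^{-\eps}$, the test succeeds with $O(n^{1/\eps})$ terms. We first prove that this exponent is optimal among all certificates which attach max-linear Lyapunov functions to the states of an enlarged Markov chain. If $\eps\to0$ and $1/\eps=n^{o(1)}$, the worst-case number of terms is $n^{(1+o(1))/\eps}$. Next, positive linear comparison systems are shown to need order $n^{\Omega(1/(\eps\log(1/\eps)))}$, for small $\eps$ and $n\ge\eps^{-8}$. Even with entries of arbitrary sign, an order polynomial in $n$ and $1/\eps$ does not suffice. Finally, for Max-Plus systems with entries in $[0,1]$ and unrestricted dimension, certificates of the first kind need worst-case size $2^{\Theta(1/\eps)}$ to bound the Lyapunov exponent within $\eps$.
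\end{abstract}
\end{frontmatter}

\section{Introduction}

Max-Plus systems describe the timing of synchronized events, for example in production lines and transportation networks (\cite{BCOQ}). Exponentiating the state gives a Max-Product system, and a bound on the cycle time becomes a stability property. For matrices driven by a Markov chain, \cite{KMP} introduced the Lyapunov functions $p(y)^T\bx x$, whose expected decrease needs to be checked at only one point for each mode. Decrease in one step is sufficient for mean norm exponential stability. Decrease in $k$ steps, for some $k$, is necessary and sufficient, but the test then contains one term for every sequence of modes.

In this work we ask whether this enumeration can be avoided. There are two natural ways to try. One may enlarge the Markov chain, so that it remembers or anticipates only the useful features of the jumps, and apply the one-step test to the enlarged chain. One may also bound the state by a linear jump system and compute a spectral radius. The simplest such bound replaces maxima by sums, as in \cite{Chang}, whose transformation \cite{KMP} contrast with their own. We prove lower bounds for both methods, already for two modes selected by a fair coin.

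Let $n$ be the dimension and let the mean growth rate be at most $2^{-\eps}$. Section 2 shows that the $k$-step test succeeds with $O(n^{1/\eps})$ terms. Section 3 shows that no enlargement of the chain improves the exponent by a constant factor, when $\eps\to0$ and $1/\eps=n^{o(1)}$. In the same range, the number of states of the chain can be reduced to the square root of the number of terms, and essentially no further. Section 4 shows that positive linear systems can improve the exponent by a factor of at most $O(\log(1/\eps))$, for small $\eps$ and $n\ge\eps^{-8}$. It also gives a weaker, superpolynomial bound for arbitrary linear systems. Max-Plus systems are treated in Section 5. No complexity assumption is used.

Lyapunov functions with memory have been studied for linear systems by \cite{LD}. Graph lifts are used for stochastic stability by \cite{DRJ}, and small lifts are sought algorithmically by \cite{NJ}. The closest lower bounds on certificates that we know are those of \cite{AJ}. They show that, under arbitrary switching, the complexity of several classes of Lyapunov functions is not bounded in terms of the dimension, but they do not give a trade-off between dimension and stability margin. In the Max-Plus algebra, approximating the Lyapunov exponent is NP-hard (\cite{BGT}), and the lower spectral radius cannot be computed exactly (\cite{DGM}). These results concern other growth rates than that of the mean norm. We know of no earlier lower bound for the certificates studied here.

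A related line of work concerns approximate determinization of weighted automata (\cite{BH}) and state lower bounds through nonnegative rank (\cite{GKY}). There, the new automaton must be correct or nearly correct on every word. A stability certificate may overestimate individual trajectories by any amount, and only its asymptotic mean growth is constrained.

Several of our tools come from complexity theory. The counting in Lemma \ref{count} is a weighted form of an argument which goes back to \cite{Nech}; see \cite{CL} for branching programs. The interpolation in Lemma \ref{disp} is that of \cite{GR} and \cite{GUV}. In Lemma \ref{gadget}, the use of inputs with exactly one witness follows \cite{Raz}. Unions of affine subspaces appear as one-sided extractors in \cite{HIV}, and random sum graphs are studied in \cite{Mra}. Disjunctions of parities, used in Proposition \ref{signed}, are a known example in the study of limited independence (\cite{LV}).

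\subsection{Background}

The Max-Product and Max-Plus products of matrices are
\[
(A\bx B)_{ij}=\max_l A_{il}B_{lj},\qquad (A\boxplus B)_{ij}=\max_l\,(A_{il}+B_{lj}),
\]
where the matrices in the first product are nonnegative. Juxtaposition denotes the ordinary product, and $\vee$ denotes the entrywise maximum.

\subsection{Notation}

The largest entry of a nonnegative vector or matrix is denoted by $\|\cdot\|$. It is submultiplicative under $\bx$. The vector $p^{-1}$ has entries $1/p_i$, and $\mathbf 1$ is the vector of ones. The ordinary spectral radius is $\varrho(\cdot)$, and $\log$ has base $2$. Expectations over a finite set are uniform unless stated otherwise. The field with $u$ elements is $\F_u$.

\subsection{Problem Formulation}

We consider the system
\begin{equation}\label{sys}
x_{k+1}=A(y_k)\bx x_k,\qquad x_0\in\mathbb R^n_+,
\end{equation}
where, throughout the paper, $y_0,y_1,\dots$ are independent and uniform on $\{0,1\}$. For a word $w=w_1\dots w_k$, let $\Phi(w)=A(w_k)\bx\dots\bx A(w_1)$. Let $\Phi_k=\Phi(y_0\dots y_{k-1})$ and $\Phi_0=I$. By submultiplicativity, the mean growth rate
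\[
\rho=\lim_{k\to\infty}(E\|\Phi_k\|)^{1/k}=\inf_{k\ge1}(E\|\Phi_k\|)^{1/k}
\]
exists. The system is mean norm exponentially stable iff $\rho<1$. We say that it has \emph{margin} $\eps>0$ if $\rho\le2^{-\eps}$.

The \emph{$k$-step test} (Corollary 3 of \cite{KMP}) asks for positive vectors $p(0),p(1)$ such that
\begin{equation}\label{kstep}
E\big[p(y_k)^T\bx\Phi_k\bx p(y_0)^{-1}\,\big|\,y_0=a\big]<1,\qquad a=0,1.
\end{equation}
These two inequalities contain $2^{k+1}$ terms in total.

\begin{definition}
A lifted certificate for \eqref{sys} consists of:
\begin{itemize}
\item[(i)] a Markov chain $\sigma_k$ on $\{1,\dots,N\}$, with transition probabilities $c_{ij}$, and a map $\pi$ such that $\pi(\sigma_0),\pi(\sigma_1),\dots$ are independent and uniform on $\{0,1\}$;
\item[(ii)] positive vectors $p(1),\dots,p(N)$ and a number $\delta<1$ such that, for all $i$,
\begin{equation}\label{lift}
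\sum_j c_{ij}\lambda_{ij}\le\delta,\quad\text{where}\quad \lambda_{ij}=p(j)^T\bx A(\pi(i))\bx p(i)^{-1}.
\end{equation}
\end{itemize}
Its size is the number of terms, that is, of pairs $(i,j)$ with $c_{ij}>0$.
\end{definition}

Condition \eqref{lift} is the one-step test (Corollary 2 of \cite{KMP}) for the enlarged chain. The chain may be designed for the given matrices. Identify $y_k$ with $\pi(\sigma_k)$ and put $\Pi_k=\prod_{t<k}\lambda_{\sigma_t\sigma_{t+1}}$. Since $\lambda_{ij}=\|\mathrm{diag}(p(j))A(\pi(i))\,\mathrm{diag}(p(i))^{-1}\|$, we have
\begin{equation}\label{basic}
(\Phi_k)_{\alpha\beta}\le\frac{p_\beta(\sigma_0)}{p_\alpha(\sigma_k)}\,\Pi_k\le C\,\Pi_k,\qquad E\,\Pi_k\le\delta^k,
\end{equation}
where $C$ is the largest ratio of two entries of the vectors $p(i)$.

\begin{definition}
A linear majorant of order $N$ for \eqref{sys} is a system $z_{k+1}=L(y_k)z_k$ on $\mathbb R^N$, with fixed vectors $z_0$ and $b$, such that $\|\Phi_k\|\le b^Tz_k$ for all $k\ge0$ and all sequences of modes. It is stable if $\varrho(\bar L)<1$, where $\bar L=(L(0)+L(1))/2$. It is positive if $L(0),L(1),z_0,b$ are nonnegative.
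\end{definition}

A stable majorant proves that $\rho<1$, because $E\|\Phi_k\|\le b^T\bar L^kz_0$. Replacing maxima by sums gives the positive majorant $L(a)=A(a)$.

\begin{remark}
Mean square comparison is included. Suppose that $\|\Phi_k\|\le|z_k|$ in the Euclidean norm and that $\varrho(E[L(y_0)\otimes L(y_0)])<r<1$. Then $r^k+r^{-k}|z_k|^2$ is the output of a stable linear majorant of order $N^2+1$.
\end{remark}

Consider all systems of dimension at most $n$ with margin $\eps$. Let $S(n,\eps)$ be the least number such that each of them has a lifted certificate of at most that size. Define in the same way $N_{\rm lift}(n,\eps)$ for the number of states of a lifted certificate, $N_+(n,\eps)$ for the order of a stable positive majorant, and $N_\pm(n,\eps)$ for the order of a stable linear majorant. The problem is to estimate these four quantities.

\section{$k$-Step Lyapunov Functions}

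We first bound the conservatism of the $k$-step test. The factor $n^{1/k}$ in the rate is analogous to the one for the joint spectral radius in \cite{BN}.

\begin{lemma}\label{factor}
For every $r>\rho$ there is a positive vector $p$ such that $E[p^T\bx\Phi_k\bx p^{-1}]\le nr^k$ for all $k$.
\end{lemma}
\Proof The function $V(x)=\sum_{i\ge0}r^{-i}E\|\Phi_i\bx x\|$ is finite, monotone and $1$-homogeneous. It satisfies $V(x\vee x')\le V(x)+V(x')$. Let $p_j\ge1$ be its value at the $j$-th unit vector. Then
\[
p^T\bx x\le V(x)\le\sum_jp_jx_j.
\]
Shifting the series gives $EV(\Phi_k\bx x)\le r^kV(x)$. Take $x=p^{-1}$. \done

The next lemma turns the test into a lifted certificate. The chain remembers the first half of a block of jumps and anticipates the second half.

\begin{lemma}\label{middle}
If the $k$-step test succeeds, there is a lifted certificate with size at most $6\cdot2^k$ and at most $6\cdot2^{k/2}$ states.
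\end{lemma}
\Proof By continuity, \eqref{kstep} still holds for some strictly positive matrices $A'(a)\ge A(a)/\delta$, with $\delta<1$. We may therefore assume that the matrices are strictly positive and prove \eqref{lift} with $1$ on the right side.

Let $h=\lceil(k+1)/2\rceil$. Use two kinds of states,
\[
\sigma_i=[y_0\dots y_i]\quad(0\le i<h),\qquad \sigma_i=\langle y_i\dots y_k\rangle\quad(h\le i<k),
\]
and repeat with period $k$, so that $\sigma_k=[y_k]$. This is a Markov chain, and $\sigma_i$ determines $y_i$. Let
\[
\Theta=p(y_k)^T\bx\Phi_k\bx p(y_0)^{-1},\qquad W_0=1,\qquad W_i=E[\Theta\mid y_0,\dots,y_i]\quad(i\ge1).
\]
Assign the vectors
\begin{align*}
p(\sigma_i)&=W_i\,\big(\Phi_i\bx p(y_0)^{-1}\big)^{-1},&&0\le i<h,\\
p(\sigma_i)^T&=p(y_k)^T\bx\Phi(y_i\dots y_{k-1}),&&h\le i\le k.
\end{align*}
Both formulas assign $p(a)$ to the state $[a]$. The multiplier $\lambda_{\sigma_i\sigma_{i+1}}$ equals $W_{i+1}/W_i$ for $i<h-1$, equals $\Theta/W_{h-1}$ for $i=h-1$, and equals $1$ for $h\le i<k$. Its conditional mean given $\sigma_i$ is $1$ for $0<i<k$, and is less than $1$ for $i=0$ by \eqref{kstep}.

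The number of states is less than $2^{h+1}+2^{k-h+2}\le6\cdot2^{k/2}$. The three ranges of $i$ contribute at most $2^{h+1}$, $2^{k+1}$ and $2^{k-h+2}$ transitions. The total is at most $6\cdot2^k$. \done

\begin{proposition}\label{upper}
A system of dimension at most $n$ with margin $\eps$ passes the $k$-step test for $k=\lfloor(\log n)/\eps\rfloor+1$. Furthermore,
\[
S(n,\eps)\le12\,n^{1/\eps},\qquad N_\pm(n,\eps)\le N_+(n,\eps)\le N_{\rm lift}(n,\eps)\le9\,n^{1/(2\eps)}.
\]
\end{proposition}
\Proof We have $n\rho^k<1$ and $2^k\le2n^{1/\eps}$, so Lemmas \ref{factor} and \ref{middle} apply. It remains to show that $N_+\le N_{\rm lift}$. Given a lifted certificate, let $L(a)_{ji}=2c_{ij}\lambda_{ij}$ if $\pi(i)=a$, and $L(a)_{ji}=0$ otherwise. Let $z_0$ be the distribution of $\sigma_0$ and let $b=C\mathbf 1$. Every word of length $k$ has probability $2^{-k}$. Hence, by \eqref{basic},
\[
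b^Tz_k=C\,E[\Pi_k\mid y_0,\dots,y_{k-1}]\ge\|\Phi_k\|.
\]
The column sums of $\bar L$ are at most $\delta$, so the majorant is stable. \done

\section{Lifted Certificates}

\subsection{Block Systems}

All our examples have the following form. Fix $k\ge2$, a finite abelian group $G$ and a finite nonempty set $\mathcal J$. For each $j\in\mathcal J$, take a set $\Gamma_j\subset G$ and a map $R_j(w)=\sum_{i=1}^kw_i\gamma_{ji}$, with $\gamma_{ji}\in G$. The associated \emph{additive test} $F:\{0,1\}^k\to\{0,1\}$ is defined by
\[
F(w)=1\iff R_j(w)\in\Gamma_j\ \text{ for some } j.
\]
Consider the graph with a vertex $o$ in layer $0$, and with vertices $(i,j,v)$ in layer $i$, where $0<i<k$, $j\in\mathcal J$ and $v\in G$. Its edges with label $a\in\{0,1\}$ are
\begin{align*}
o&\to(1,j,a\gamma_{j1}),\\
(i,j,v)&\to(i+1,j,v+a\gamma_{j,i+1})&&\text{if } i<k-1,\\
(k-1,j,v)&\to o&&\text{if } v+a\gamma_{jk}\in\Gamma_j.
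\end{align*}
Let $D(a)_{\alpha\beta}=1$ if there is an edge $\beta\to\alpha$ with label $a$, and $D(a)_{\alpha\beta}=0$ otherwise. The \emph{block system} of $F$ with gain $\kappa>0$ has the matrices $A(a)=\kappa^{1/k}D(a)$.

\begin{lemma}\label{block}
The block system has dimension at most $k|\mathcal J||G|$ and satisfies $\rho^k\le\kappa\,EF$. For words $w^1,\dots,w^t$ of length $k$,
\[
\Phi(w^1\dots w^t)_{oo}=\kappa^tF(w^1)\cdots F(w^t).
\]
\end{lemma}
\Proof A walk from $o$ chooses $j$, computes $R_j(w)$, and can return to $o$ after $k$ steps iff $R_j(w)\in\Gamma_j$. This gives the formula. Any walk of length $tk$ contains $t-1$ consecutive loops at $o$, at positions determined by its initial layer. Hence $E\|\Phi_{tk}\|\le k\kappa^t(EF)^{t-1}$. \done

\subsection{The Lower Bound}

We need a test which is rarely passed, although every large product set, at every cut of the word, contains a word that passes it.

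\begin{lemma}\label{disp}
Let $m\ge3$, $k\ge2$ and $\Lambda=4(4mk)^m$, and let $u\ge m^2\Lambda^2$ be prime. There is an additive test $F$ with $|\mathcal J||G|=u^{m+1}$ such that:
\begin{itemize}
\item[(i)] $EF\le\sum_jP(R_j(w)\in\Gamma_j)\le u^{2-m}$.
\item[(ii)] If $0<i<k$, $X\subset\{0,1\}^i$, $Y\subset\{0,1\}^{k-i}$ and $|X|,|Y|\ge u^m$, then $F(\xi\eta)=1$ for some $\xi\in X$ and $\eta\in Y$.
\end{itemize}
\end{lemma}
\Proof Let $\mathcal J=\F_u$ and $G=\F_u^m$, and let $\omega$ generate the multiplicative group of $\F_u$. Identify a word $w$ with the polynomial $f(z)=\sum_iw_iz^{i-1}$ over $\F_u$. Define
\[
R_j(f)=\big(f(j),f(\omega j),\dots,f(\omega^{m-1}j)\big),
\]
and let every $\Gamma_j$ equal $\Gamma=v+\{(z,z^2,\dots,z^m):z\in\F_u\}$. For a uniform $v\in G$, the sum in (i) has mean $u^{2-m}$. Fix a $v$ for which (i) holds.

\textit{Claim:} If $\mathcal X$ consists of at least $u^m$ polynomials of degree less than $k$, then $|R_j(\mathcal X)|\ge u^m/\Lambda$ for more than half of the indices $j$.

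Suppose instead that the set $\mathcal B$ of indices with $|R_j(\mathcal X)|<u^m/\Lambda$ has at least $u/2$ elements. There are fewer than $u^{m+1}/\Lambda$ points $(j,R_j(f))$ with $j\in\mathcal B$ and $f\in\mathcal X$. There are at least $u^{m+1}/\Lambda$ monomials $z^{e_0}z_1^{e_1}\cdots z_m^{e_m}$ with $e_0<u/4$ and $e_1,\dots,e_m<u/(4mk)$. Thus a nonzero linear combination $Q$ of these monomials vanishes at all these points. For $f\in\mathcal X$, the polynomial
\[
Q\big(z,f(z),f(\omega z),\dots,f(\omega^{m-1}z)\big)
\]
has degree less than $u/2$ and vanishes on $\mathcal B$. It is therefore zero.

Let $\alpha$ be a root of $z^{u-1}-\omega$ in an extension field. Then $\alpha^{u^i}=\omega^i\alpha$. So $\alpha$ has $u-1$ distinct conjugates, and its degree over $\F_u$ is $u-1$. Also $f(\omega^i\alpha)=f(\alpha)^{u^i}$. It follows that the values $f(\alpha)$, $f\in\mathcal X$, are distinct roots of
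\[
Q(\alpha,z,z^u,\dots,z^{u^{m-1}}).
\]
This polynomial has degree less than $u^m$. It is nonzero, since distinct $(e_1,\dots,e_m)$ give distinct powers of $z$, and $e_0$ is less than the degree of $\alpha$. This contradicts $|\mathcal X|\ge u^m$ and proves the claim.

To prove (ii), pad the words of $X$ with zeros on the right and those of $Y$ with zeros on the left. Concatenation then becomes addition. By the claim there is a $j$ for which both $X'=R_j(X)$ and $Y'=R_j(Y)$ have at least $u^m/\Lambda$ elements. Weil's bound (\cite{LN}, Theorem 5.38) states that the sum of a nontrivial additive character of $\F_u$, over the values of a polynomial of degree $d$ with $1\le d<u$, has modulus at most $(d-1)\sqrt u$. Thus every nontrivial character sum over $\Gamma$ has modulus at most $(m-1)\sqrt u$. By Fourier inversion, the Cauchy--Schwarz inequality and Parseval's identity, the number of pairs in $X'\times Y'$ with sum in $\Gamma$ is at least
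\[
u^{1-m}|X'||Y'|-(m-1)\sqrt{u|X'||Y'|}.
\]
This is positive, because $u^{1-m}\sqrt{|X'||Y'|}\ge u/\Lambda\ge m\sqrt u$. \done

Consider now a lifted certificate for any system which has a coordinate $o$. A \emph{path} is a sequence of states $\sigma_0,\dots,\sigma_k$ with positive transition probabilities. Its \emph{label} is $w=\pi(\sigma_0)\dots\pi(\sigma_{k-1})$ and its \emph{weight} is $\Pi_k\,p_o(\sigma_0)/p_o(\sigma_k)$. As in \eqref{basic}, the weight is at least $\Phi(w)_{oo}$.

\begin{lemma}\label{count}
Let $F$ be as in Lemma \ref{disp}, and suppose that $\Phi(w)_{oo}\ge\tau$ whenever $F(w)=1$. In a lifted certificate of size $s$, at most $ksu^{2m}$ words label a path of weight less than $\tau$.
\end{lemma}
\Proof Fix $0\le i\le k$ and a state $\sigma$. A \emph{head} is a sequence $\sigma_0,\dots,\sigma_i=\sigma$ with positive transition probabilities. Its label is $\pi(\sigma_0)\dots\pi(\sigma_{i-1})$, and its weight is $p_o(\sigma_0)$ times the product of its multipliers. A \emph{tail} $\sigma=\sigma_i,\dots,\sigma_k$ has label $\pi(\sigma_i)\dots\pi(\sigma_{k-1})$, and its weight is the product of its multipliers divided by $p_o(\sigma_k)$. Any head and any tail join to form a path, and their weights multiply.

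The cost of a head label is the least weight of a head with that label. Let $X_{i\sigma}$ consist of the $u^m$ cheapest head labels, with ties broken arbitrarily, or of all head labels if there are fewer. Define $Y_{i\sigma}$ in the same way for tails.

Take a path of weight less than $\tau$, and write its label as $\xi_i\eta_i$ with $\xi_i$ of length $i$. For each $0<i<k$, we have $\xi_i\in X_{i\sigma_i}$ or $\eta_i\in Y_{i\sigma_i}$. Otherwise both sets have $u^m$ elements, and every word in their product labels a path of weight less than $\tau$. Then $F$ vanishes on the product, contrary to Lemma \ref{disp}(ii).

The empty words $\xi_0$ and $\eta_k$ belong to $X_{0\sigma_0}$ and $Y_{k\sigma_k}$. Let $i$ be the largest index below $k$ with $\xi_i\in X_{i\sigma_i}$. Then $\eta_{i+1}\in Y_{i+1,\sigma_{i+1}}$. The label $\xi_i\,\pi(\sigma_i)\,\eta_{i+1}$ is determined by $i$, the transition $(\sigma_i,\sigma_{i+1})$, and one element of each of these two sets. There are at most $ksu^{2m}$ choices. \done

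\begin{proposition}\label{sharp}
Let $n\to\infty$, and let $\eps=\eps(n)\in(0,1]$ satisfy $1/\eps=n^{o(1)}$. Then
\[
S(n,\eps)\ge n^{(1-o(1))/\eps-2},\qquad N_{\rm lift}(n,\eps)\ge n^{(1-o(1))/(2\eps)-1}.
\]
If also $\eps\to0$, then
\[
S(n,\eps)=n^{(1+o(1))/\eps},\qquad N_{\rm lift}(n,\eps)=n^{(1+o(1))/(2\eps)}.
\]
\end{proposition}
\Proof Fix $m\ge3$. Choose a prime $u$ between $n^{1/(m+2)}/2$ and $n^{1/(m+2)}$, and let
\[
k=\left\lfloor\frac{(m-2)\log u-1}{\eps}\right\rfloor.
\]
Since $k=n^{o(1)}$, Lemma \ref{disp} applies for large $n$. Take its block system with gain $2$. By Lemma \ref{block}, the dimension is at most $ku^{m+1}\le u^{m+2}\le n$, and $\rho^k\le2u^{2-m}\le2^{-\eps k}$.

Suppose that this system has a lifted certificate whose size $s$ satisfies $ksu^{2m}\le2^{k-1}$. By Lemma \ref{count} with $\tau=2$, at least half of the words of length $k$ label only paths of weight at least $2$. The first $t$ blocks of jumps are all such words with probability at least $2^{-t}$. On this event, multiplying the $t$ weights gives $C\,\Pi_{tk}\ge2^t$. Hence $E\,\Pi_{tk}\ge1/C$ for all $t$, which contradicts \eqref{basic}.

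Therefore $s>2^{k-1}/(ku^{2m})\ge2^{k-1}/n^2$, and so
\[
\log s\ge\Big(\frac{m-2}{m+2}-o(1)\Big)\frac{\log n}{\eps}-2\log n.
\]
Since $m$ is arbitrary, the bound on $S$ follows. A certificate with $N$ states has size at most $N^2$, which gives the bound on $N_{\rm lift}$. The matching upper bounds are in Proposition \ref{upper}. \done

\begin{remark}
For these systems the majorant $L(a)=A(a)$ is stable. Indeed, all cycles of the graph pass through $o$ and have length $k$, so $\varrho(\bar L)^k=(\bar L^k)_{oo}\le2u^{2-m}<1$. Conversely, for $A(0)=A(1)=\gamma\mathbf 1\mathbf 1^T$, the one-step test succeeds for all $\gamma<1$, whereas this majorant requires $\gamma<1/n$. A combination of the two methods could thus be much better than either. Positive majorants contain both methods, and the next section bounds their power.
\end{remark}

\section{Linear Majorants}

The following lemma reduces the stability of a majorant to an inequality for one block. A \emph{kernel} is a function $U:\{0,1\}^h\times\{0,1\}^h\to\mathbb R_+$, viewed as a matrix. Its nonnegative rank is the least $N$ for which $U(\xi,\eta)=\sum_{i\le N}f_i(\xi)g_i(\eta)$ with all $f_i,g_i\ge0$.

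\begin{lemma}\label{rank}
Let $F$ be an additive test of length $k=2h$. Let $\Psi\le F$ be a nonzero function with values in $\{0,1\}$, and let $\kappa,\theta>0$. Suppose that
\begin{equation}\label{crit}
E\big[\Psi(\xi\eta)\,U(\xi,\eta)^\theta\big]\le(E\Psi)\,(\kappa\,EU)^\theta
\end{equation}
for every kernel of rank at most $N$. Then the block system of $F$ with gain $\kappa$ has no stable linear majorant of order at most $N$. If \eqref{crit} is assumed only for nonnegative rank at most $N$, the conclusion holds for positive majorants.
\end{lemma}
\Proof Suppose that such a majorant exists, and write $L(w)=L(w_l)\cdots L(w_1)$ for a word of length $l$. Choose $r$ with $\varrho(\bar L)<r<1$, and define
\[
v^T=\sum_{i\ge0}r^{-i}b^T\bar L^i,\qquad V(w)=v^TL(w)z_0.
\]
Each term $b^T\bar L^iL(w)z_0$ is an average of outputs of the majorant, and is therefore nonnegative. Hence $V(w)\ge\|\Phi(w)\|$ and $E_{\xi,\eta}V(w\xi\eta)\le r^kV(w)$. For fixed $w$, the kernel
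\[
U(\xi,\eta)=V(w\xi\eta)=\big(v^TL(\eta)\big)\big(L(\xi)L(w)z_0\big)
\]
has rank at most $N$. For a positive majorant, it has nonnegative rank at most $N$.

Now draw $w^1,w^2,\dots$ independently and uniformly from the set $\{\Psi=1\}$. Applying \eqref{crit} to one block at a time gives
\[
E\,V(w^1\dots w^t)^\theta\le(\kappa r^k)^{\theta t}\,(v^Tz_0)^\theta.
\]
On the other hand, $V(w^1\dots w^t)\ge\kappa^t$ by Lemma \ref{block}. Since $r<1$, this is impossible for large $t$. \done

\subsection{Positive Majorants}

We use a test whose number of witnesses is approximately Poisson with mean $1$. It is passed with probability close to $1-1/e$, whereas both the constant bound and the union bound give $1$. The next lemma shows that a constant loss persists for kernels of small nonnegative rank, in a form which multiplies over independent copies.

\begin{lemma}\label{gadget}
For every sufficiently large integer $\ell$ there are a number $q=2^\beta<2\ell^3$ and $J\le2q$ equations $M_jz=v_j$, with $M_j\in\F_2^{\beta\times\ell}$ and $v_j\in\F_2^\beta$, having the following properties. Let $H(z)$ be the number of these equations satisfied by $z\in\F_2^\ell$, and let $\psi$ be the indicator of $\{H=1\}$. Then:
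\begin{itemize}
\item[(i)] $P(H\ge1)\le0.64$ and $E\psi\ge0.36$.
\item[(ii)] For $\theta=1-80/\ell$ and all nonnegative functions $f,g$ on $\F_2^\ell$,
\[
E\big[\psi(\xi+\eta)f(\xi)^\theta g(\eta)^\theta\big]\le0.41\,(Ef\,Eg)^\theta.
\]
\end{itemize}
\end{lemma}
\Proof Choose $q=2^\beta$ in $[\ell^3,2\ell^3)$. Let $J$ be Poisson with mean $q$, and choose the $M_j,v_j$ independently and uniformly. We show that each required property has probability tending to $1$ as $\ell\to\infty$. This is clear for $J\le2q$.

An equation holds at a given point with probability $1/q$, and at two given points with probability $1/q^2$. Fix $Z\subset\F_2^\ell$, and classify the equations by the subset of $Z$ on which they hold. The sizes of the classes are independent Poisson variables. The class of a singleton $\{z\}$ has mean $\mu_z\in[1-|Z|/q,1]$.

In particular, each $H(z)$ is Poisson with mean $1$. For $z\ne z'$, the pair $H(z),H(z')$ coincides with a pair of independent variables, except with probability at most $1/q$. Thus the fractions of points with $H\ge1$ and with $H=1$ have means $1-1/e$ and $1/e$, and variances $O(1/q+2^{-\ell})$. Chebyshev's inequality gives (i).

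Let $s=10^4\ell$. Call a pair of tuples $(\xi_1,\dots,\xi_s)$, $(\eta_1,\dots,\eta_s)$ \emph{generic} if the $s^2$ sums $\xi_i+\eta_j$ are distinct. For a generic pair, let $Z$ be the set of these sums, and condition on the sizes of the classes of all subsets with at least two points. The variables $H(z)$, $z\in Z$, are then independent. Each is a nonnegative integer constant plus a Poisson variable of mean $\mu_z\le1$. So the conditional probability of $H(z)=1$ is at most
\[
e^{-\mu_z}\le e^{-1+s^2/q}\le0.37.
\]
By Hoeffding's inequality, the average of $\psi$ over $Z$ exceeds $0.39$ with probability at most $\exp(-2(0.02)^2s^2)=e^{-8\ell s}$. There are at most $2^{2\ell s}$ pairs of tuples. Hence, with probability tending to $1$, the average is at most $0.39$ for every generic pair. Fix equations with all these properties.

Let $X,Y\subset\F_2^\ell$ each have at least $2^{\ell/2}$ elements. Independent uniform samples $\xi_i\in X$, $\eta_j\in Y$ fail to be generic with probability at most $s^42^{-\ell/2}\le0.01$. So the average of $\psi(\xi+\eta)$ over $X\times Y$ is at most $0.4$. Allowing also for smaller sets, we obtain for all $X,Y$
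\begin{equation}\label{rect}
E[\psi(\xi+\eta)1_X(\xi)1_Y(\eta)]\le0.4\,P(X)P(Y)+2^{-\ell/2}.
\end{equation}

To prove (ii), we may assume that $Ef=Eg=1$. Then $Ef^\theta,Eg^\theta\le1$. Let $K=2^{\ell/8}$. The functions $f^\theta1_{f\le K}$ and $g^\theta1_{g\le K}$ take values in $[0,K]$. Integrating \eqref{rect} over their level sets shows that the region $f,g\le K$ contributes at most $0.4+K^22^{-\ell/2}=0.4+2^{-\ell/4}$. The region $f>K$ contributes at most
\[
E[f^\theta1_{f>K}]\,Eg^\theta\le K^{\theta-1}=2^{-10},
\]
and so does the region $g>K$. The total is less than $0.41$. \done

\begin{proposition}\label{positive}
There are absolute constants $c_0,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $n\ge\eps^{-8}$,
\[
N_+(n,\eps)\ge n^{c_0/(\eps\log(1/\eps))}.
\]
In particular, $N_+(n,n^{-1/8})\ge2^{8c_0n^{1/8}}$ for large $n$.
\end{proposition}
\Proof Let
\[
\ell=\Big\lfloor\frac1{7\eps}\Big\rfloor,\qquad d=\Big\lfloor\frac{\log n}{8\log(1/\eps)}\Big\rfloor\ge1,\qquad k=2d\ell,
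\]
and take the equations of Lemma \ref{gadget}. Write a word as $\xi\eta=\xi^1\dots\xi^d\eta^1\dots\eta^d$, with pieces of length $\ell$. Define
\[
F(\xi\eta)=\prod_{i=1}^d1_{H(\xi^i+\eta^i)\ge1},\qquad \Psi(\xi\eta)=\prod_{i=1}^d\psi(\xi^i+\eta^i).
\]
The function $F$ is an additive test with $\mathcal J=\{1,\dots,J\}^d$ and $G=\F_2^{\beta d}$. The index $(j_1,\dots,j_d)$ checks that $M_{j_i}(\xi^i+\eta^i)=v_{j_i}$ for all $i$. Take its block system with gain $\kappa=1.25^d$. The dimension is at most $2d\ell(8\ell^6)^d\le\ell^{8d}\le n$. Also $\rho^k\le(1.25\cdot0.64)^d=0.8^d$, so $\rho\le2^{-1/(7\ell)}\le2^{-\eps}$.

Apply Lemma \ref{gadget}(ii) to the pair $(\xi^d,\eta^d)$, with the other variables fixed. This replaces $f$ and $g$ by their averages over $\xi^d$ and $\eta^d$. Repeating for the other pairs gives
\[
E[\Psi(\xi\eta)f(\xi)^\theta g(\eta)^\theta]\le0.41^d(Ef\,Eg)^\theta
\]
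for all nonnegative $f,g$ on $\{0,1\}^{d\ell}$. Let $U=\sum_{i\le N}f_i(\xi)g_i(\eta)$ have nonnegative factors, with $N\le2^{d\ell/1000}$. The function $x^\theta$ is subadditive and concave. Therefore
\[
E[\Psi U^\theta]\le0.41^d\sum_{i\le N}(Ef_i\,Eg_i)^\theta\le0.41^dN^{1-\theta}(EU)^\theta.
\]
We have $N^{1-\theta}\le2^{0.08d}$ and $E\Psi\ge0.36^d$. For large $\ell$,
\[
\frac{0.41}{0.36}\,2^{0.08}<1.21<1.25^\theta.
\]
Thus \eqref{crit} holds, and Lemma \ref{rank} gives $N_+(n,\eps)>2^{d\ell/1000}$. The result follows from $\ell\ge1/(8\eps)$ and $d\ge(\log n)/(16\log(1/\eps))$. \done

\subsection{Majorants with Entries of Arbitrary Sign}

Negative entries allow inclusion--exclusion, and the preceding proof does not apply. A different test still excludes polynomial order.

\begin{proposition}\label{signed}
For all sufficiently large $n$ and $1/n\le\eps\le(\log n)^{-2}$,
\[
N_\pm(n,\eps)\ge n^{\log(1/\eps)/512}.
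\]
In particular, $N_\pm(n,\eps)$ is not bounded by any polynomial in $n$ and $1/\eps$.
\end{proposition}
\Proof Let $\beta=\lfloor(\log n)/4\rfloor$, $d=\lfloor\log(1/\eps)/4\rfloor\ge1$, $h=\beta d$ and $k=2h$. Split $\xi,\eta\in\F_2^h$ into $d$ pieces of length $\beta$, and take inner products in $\F_2$. Let $F(\xi\eta)=1$ iff $\xi^j\cdot\eta^j=1$ for some $j$. Let $\Psi(\xi\eta)=1$ iff $\xi\cdot\eta=1$. Then
\[
\Psi\le F,\qquad EF\le1-2^{-d},\qquad E\Psi=\tfrac12(1-2^{-h}).
\]
The function $F$ is an additive test with $R_j(\xi\eta)=(\xi^j,\eta^j)\in\F_2^{2\beta}$. Take its block system with gain $\kappa=1+2^{-d-1}$. The dimension is at most $2\beta d^24^\beta\le n$, and $\rho^k\le1-2^{-d-1}$. Since $4\beta\le\eps^{-1/2}$ and $d2^d\le4^d\le\eps^{-1/2}$, we get
\[
-\log\rho\ge\frac1{4\beta d2^d}\ge\eps.
\]

Let $U$ be a kernel of rank $N\le2^{h/8}$, normalized so that $EU=1$. Put $f(\xi)=E_\eta U(\xi,\eta)$. Among the normalized nonzero rows $U(\xi,\cdot)/f(\xi)$, choose a basis $g_1,\dots,g_N$ of the row space with maximal volume. By Cramer's rule,
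\[
U(\xi,\eta)=\sum_{i\le N}f_i(\xi)g_i(\eta),\qquad |f_i|\le f,\quad g_i\ge0,\quad Eg_i=1.
\]
Let $K=2^{h/4}$, $X=\{f\le K\}$ and $Y=\{\max_ig_i\le K\}$. By Markov's inequality, the complement of $X\times Y$ has probability at most $(N+1)/K\le2\cdot2^{-h/8}$. The functions $f_i1_X$ and $g_i1_Y$ have mean square at most $K$. The matrix $(-1)^{\xi\cdot\eta}$ has orthogonal rows and spectral norm $2^{h/2}$. Hence
\[
\big|E[(-1)^{\xi\cdot\eta}\,U\,1_{X\times Y}]\big|\le NK2^{-h/2}\le2^{-h/8},
\]
and so $E[\Psi U1_{X\times Y}]\le(1+2^{-h/8})/2$. Applying the Cauchy--Schwarz inequality on $X\times Y$ and on its complement gives
\[
E[\Psi\sqrt U]\le\tfrac12\sqrt{1+2^{-h/8}}+\sqrt2\cdot2^{-h/16}\le\tfrac12\big(1+4\cdot2^{-\beta d/16}\big).
\]
For large $\beta$, uniformly in $d\ge1$, this is at most $\sqrt\kappa\,E\Psi$. Thus \eqref{crit} holds with $\theta=1/2$, and $N_\pm(n,\eps)>2^{\beta d/8}$. Finally, $\beta\ge(\log n)/8$ and $d\ge\log(1/\eps)/8$. \done

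\begin{remark}
The zero entries of the block systems are not essential. The rate $\rho$ is an infimum of continuous functions of the entries. Replacing the zeros by a sufficiently small positive number therefore reduces the margin by an arbitrarily small amount. Any lifted certificate or majorant for the new system is also one for the original system.
\end{remark}

\section{Max-Plus Systems with Markovian Jumps}

Consider the system $x_{k+1}=B(y_k)\boxplus x_k$, with the same jumps as before and with all entries of $B(0),B(1)$ in $[0,1]$. Let $m_k$ be the expected largest entry of $B(y_{k-1})\boxplus\dots\boxplus B(y_0)$. The Lyapunov exponent is $\chi=\lim m_k/k=\inf m_k/k$.

To show that the system can follow an input of period $T$, \cite{KMP} test the stability of the Max-Product system with entries
\begin{equation}\label{expo}
A(a)_{ij}=\exp\big(\vartheta(B(a)_{ij}-T)\big),
\end{equation}
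for $\vartheta=1$. We allow any $\vartheta>0$, which amounts to a free choice of the unit of time. A \emph{certificate for the period $T$} is a lifted certificate for \eqref{expo}, for some $\vartheta>0$.

\begin{proposition}
For Max-Plus systems with entries in $[0,1]$:
\begin{itemize}
\item[(i)] For every $\eps>0$, every system has a certificate for the period $\chi+\eps$ of size at most $12\cdot2^{1/\eps}$.
\item[(ii)] For every sufficiently small $\eps$, there is a system with entries in $\{0,1\}$ and dimension $O(\eps^{-25})$ for which every certificate for the period $\chi+\eps$ has size $\Omega(\eps^{38}\,2^{1/(2\eps)})$.
\end{itemize}
\end{proposition}
\Proof Put $T=\chi+\eps$.

(i) Take a heaviest walk in each block of $k$ steps. These walks can be joined by changing the initial vertex of each, at a loss of at most $1$ per block. Hence $k\chi\ge m_k-1$. For $k=\lfloor1/\eps\rfloor+1$ we obtain $m_k-kT<0$. As a function of $\vartheta$, the quantity $E\|\Phi_k\|$ has value $1$ and derivative $m_k-kT$ at $\vartheta=0$. So \eqref{kstep} holds with $p(0)=p(1)=\mathbf 1$ once the conditioning on $y_0$ is removed, for small $\vartheta>0$. To restore the conditioning, let $W(a)=E[\|\Phi_k\|\mid y_0=a]>0$ and $p(a)=W(a)\mathbf 1$. Since $y_k$ is independent of $\Phi_k$ and $y_0$, the left side of \eqref{kstep} then equals $EW(y_k)=E\|\Phi_k\|<1$. Lemma \ref{middle} completes the proof.

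(ii) Let $k=\lfloor1/(2\eps)\rfloor-4\ge12$, so that
\[
\eps\le\frac1{2(k+4)}\le\frac{k-3}{2k^2}.
\]
Apply Lemma \ref{disp} with $m=3$ and a prime $u=O(k^6)$. Let $B(a)=D(a)$ be the adjacency matrices of the resulting graph. The dimension is at most $ku^4=O(k^{25})$.

A product of $2k$ matrices has largest entry at most $2k-1$, unless the word of modes labels a walk in the graph. Such a walk contains a loop at $o$, so one of the $k+1$ subwords of length $k$ passes the test. This has probability at most $(k+1)/u\le1/k$. Therefore
\[
\chi\le\frac{m_{2k}}{2k}\le1-\frac{k-1}{2k^2},\qquad T\le1-\frac1{k^2}.
\]

Take a certificate of size $s$, and let $\tau=e^{\vartheta k(1-T)}\ge e^{\vartheta/k}$. If $F(w)=1$, then $\Phi(w)_{oo}=\tau$. For every word $w$ of length $k$ we have $\Phi(w)_{oo}\ge\tau e^{-\vartheta}$, because one can follow edges for $k-1$ steps and then move to $o$.

Suppose that $ksu^6\le2^k/k$. By Lemma \ref{count}, the weight of each block of the chain is less than $\tau$ with probability at most $1/k$. Its expected natural logarithm is then at least $\ln\tau-\vartheta/k\ge0$. Summing over $t$ blocks gives $E\ln\Pi_{tk}\ge-\ln C$. But Jensen's inequality and \eqref{basic} give $E\ln\Pi_{tk}\le tk\ln\delta$, which tends to $-\infty$. Hence $s>2^k/(k^2u^6)=\Omega(k^{-38}2^k)$. \done

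\section{Conclusion}

We have bounded the size of stability certificates for Max-Product systems with two equally likely, independent modes. When $\eps\to0$ and $1/\eps=n^{o(1)}$, the $k$-step test of \cite{KMP} has the optimal exponent among all lifted certificates, and the optimal number of states has half that exponent. Lower bounds were also obtained for linear majorants and for certificates of the period of a Max-Plus system.

Three gaps remain. For positive majorants, the exponents in Propositions \ref{upper} and \ref{positive} differ by a factor of order $\log(1/\eps)$. For majorants of arbitrary sign the gap is much larger, and Proposition \ref{signed} says nothing for fixed $\eps$. For Max-Plus systems, the two exponents differ by a factor of $2$. The lower bounds are asymptotic, with constants that we have not optimized. They concern these classes of certificates and do not bound the running time of arbitrary algorithms.

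\begin{thebibliography}{99}
\small

\bibitem[Ahmadi and Jungers(2016)]{AJ}
Ahmadi, A.A., Jungers, R.M., 2016. Lower bounds on complexity of Lyapunov functions for switched linear systems. Nonlinear Analysis: Hybrid Systems 21. arXiv:1504.03761.

\bibitem[Baccelli et al.(1992)]{BCOQ}
Baccelli, F., Cohen, G., Olsder, G.J., Quadrat, J.-P., 1992. Synchronization and Linearity. Wiley.

\bibitem[Blondel et al.(2000)]{BGT}
Blondel, V.D., Gaubert, S., Tsitsiklis, J.N., 2000. Approximating the spectral radius of sets of matrices in the max-algebra is NP-hard. IEEE Trans. Automatic Control 45, 1762--1765.

\bibitem[Blondel and Nesterov(2005)]{BN}
Blondel, V.D., Nesterov, Y., 2005. Computationally efficient approximations of the joint spectral radius. SIAM J. Matrix Analysis and Applications 27, 256--272.

\bibitem[Boker and Henzinger(2012)]{BH}
Boker, U., Henzinger, T.A., 2012. Approximate determinization of quantitative automata. Proc. FSTTCS.

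\bibitem[Chang(1996)]{Chang}
Chang, C.-S., 1996. On the exponentiality of stochastic linear systems under the max-plus algebra. IEEE Trans. Automatic Control 41, 1182--1188.

\bibitem[Chattopadhyay and Liao(2023)]{CL}
Chattopadhyay, E., Liao, J.-J., 2023. Hardness against linear branching programs and more. Proc. Computational Complexity Conference.

\bibitem[Daviaud et al.(2017)]{DGM}
Daviaud, L., Guillon, P., Merlet, G., 2017. Comparison of max-plus automata and joint spectral radius of tropical matrices. Proc. MFCS. arXiv:1612.02647.

\bibitem[Della Rossa and Jungers(2022)]{DRJ}
Della Rossa, M., Jungers, R.M., 2022. Almost sure stability of stochastic switched systems: graph lifts-based approach. Proc. IEEE CDC, 1021--1026.

\bibitem[G\"o\"os et al.(2022)]{GKY}
G\"o\"os, M., Kiefer, S., Yuan, W., 2022. Lower bounds for unambiguous automata via communication complexity. Proc. ICALP. arXiv:2109.09155.

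\bibitem[Guruswami and Rudra(2008)]{GR}
Guruswami, V., Rudra, A., 2008. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. IEEE Trans. Information Theory 54, 135--150.

\bibitem[Guruswami et al.(2009)]{GUV}
Guruswami, V., Umans, C., Vadhan, S., 2009. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. J. ACM 56(4).

\bibitem[Huang et al.(2021)]{HIV}
Huang, X., Ivanov, P., Viola, E., 2021. Affine extractors and AC0-Parity. Proc. APPROX/RANDOM.

\bibitem[Kordonis et al.(2018)]{KMP}
Kordonis, I., Maragos, P., Papavassilopoulos, G.P., 2018. Stochastic stability in Max-Product and Max-Plus systems with Markovian jumps. Automatica 92. Statements are numbered as in arXiv:1711.03018.

\bibitem[Lee and Dullerud(2006)]{LD}
Lee, J.-W., Dullerud, G.E., 2006. Uniform stabilization of discrete-time switched and Markovian jump linear systems. Automatica 42, 205--218.

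\bibitem[Lidl and Niederreiter(1997)]{LN}
Lidl, R., Niederreiter, H., 1997. Finite Fields, 2nd ed. Cambridge University Press.

\bibitem[Luby and Veli\v{c}kovi\'c(1996)]{LV}
Luby, M., Veli\v{c}kovi\'c, B., 1996. On deterministic approximation of DNF. Algorithmica 16, 415--433.

\bibitem[Mrazovi\'c(2016)]{Mra}
Mrazovi\'c, R., 2016. Extractors in Paley graphs: a random model. European J. Combinatorics 54.

\bibitem[Nechiporuk(1969)]{Nech}
Nechiporuk, E.I., 1969. On a Boolean matrix. Problemy Kibernetiki 21, 237--240.

\bibitem[Ninite and Jungers(2026)]{NJ}
Ninite, L., Jungers, R.M., 2026. Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637.

\bibitem[Razborov(1992)]{Raz}
Razborov, A.A., 1992. On the distributional complexity of disjointness. Theoretical Computer Science 106, 385--390.

\end{thebibliography}
\end{document}
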